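# How Long It Takes to Beat a Finite Automaton in the Big Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow and Kimmel gave a randomized strategy for the Big Match that is *$\epsilon$-safe*: against any deterministic finite automaton, it ends the game on the wrong move with probability at most $\epsilon$ and otherwise earns the maximum payoff. The strategy is not told the number $k$ of states, and when it ends the game it takes polynomially many rounds in expectation. We determine how many rounds are needed, for fixed $\epsilon$ and growing $k$.

- For all $k$ outside a set of logarithmic density zero, an $\epsilon$-safe strategy needs more than $C\,k\ln\ln k$ expected rounds against some $k$-state automaton that plays tails infinitely often. Here $C(1-e^{-1/C})=1-\epsilon$. Every larger constant is achieved in polynomial time.
- If the game against such automata must be over by a deadline with certainty, the constant becomes $1/\ln\frac1{1-\epsilon}$. More generally, an integral test decides which tail bounds are achievable on this time scale.
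- If only an expected payoff of $1-\epsilon$ is required, $\Theta(k)$ rounds are necessary and sufficient. For $\epsilon<1/2$, that payoff can be secured within $ck$ rounds if $c>2-\frac{\epsilon}{1-\epsilon}$, and cannot if $c<2-\frac{\epsilon}{1-\epsilon}$.

## 1 Introduction

The king is growing old. Each year the prince brings him gold or stones, and each year, before the sack is opened, the king may have the prince executed. An execution in a year of stones secures the throne, and one in a year of gold loses it. The king knows that the prince has a finite memory, but not how large it is. He will accept a small risk of ruin. He will not accept stones for the rest of time. How long must he wait?

This game is the Big Match of Gillette [G], in the telling of Fortnow and Kimmel [FK]. Blackwell and Ferguson [BF] proved that its value against an unrestricted prince is $1/2$. Following work of Fortnow and Whang [FW] on repeated games, Fortnow and Kimmel restricted the prince to a deterministic automaton with $k$ states. A king who knows $k$ then needs only $O(k)$ rounds. A king who does not know $k$ can still earn the maximum payoff with probability $1-\epsilon$. The analysis in [FK] bounds his expected wait by $O(k^{1.31}/\epsilon)$.

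Later work on the Big Match has studied the king's memory [HIK, HIN] and play against stationary opponents [GV]. Closer to our question, Drucker [D] showed how to make a single confident prediction on a sequence satisfying a density assumption, and Smith [Sm] studied machines that eventually predict ultimately periodic sequences. We know of no earlier superlinear lower bound on the king's wait.

We show that ignorance of $k$ costs a factor of order $\ln\ln k$, and we find the constant. A king who accepts a ten percent risk must wait about $4.66\,k\ln\ln k$ years on average against the worst prince. If he wants a firm deadline, it must be about $9.49\,k\ln\ln k$. The lower bounds hold for almost all $k$ and place no limit on the king's computing power.

These bounds concern the guarantee that Fortnow and Kimmel prove for their strategy in their Lemma 3.4: a king who is not tricked gets payoff exactly 1. Their Theorem 3.3 states only the weaker consequence that the expected payoff is at least $1-\epsilon$. The two goals have different costs. A king who tolerates rare stones reaches the weaker goal in linear time.

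Several ideas are borrowed. Guessing a cycle and giving each guess a share of the risk comes from [FK]. Letting earlier successes pay for a bolder attempt goes back to [BF], as does Dubins's trick of deceiving the king at his first opportunity. Our lower bound is an analogue of Farrell's iterated logarithm bound for sequential tests [F] (see also [JMNB, CL]), although our king's observations contain no noise. The last proof uses a betting argument in the style of Ville [V].

## 2 Preliminaries

In each round the king P1 plays $h$ or $t$, and the prince P2 simultaneously plays $H$ or $T$. The payoffs to P1 are:

| | $H$ | $T$ |
|---|---|---|
| $h$ | $1$ | $0$ |
| $t$ | $0\star$ | $1\star$ |

A starred entry ends the game and is the final payoff. If the game never ends, the final payoff is the lim sup of the average payoffs. Let $\tau\le\infty$ be the round in which P1 plays $t$. He is *tricked* if P2 plays $H$ in that round.

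Throughout, P2 is a deterministic finite automaton whose states are labeled with moves and whose input is the moves of P1. While the game lasts this input is always $h$. So a $k$-state automaton plays a sequence $x=uvvv\cdots=uv^\omega$ with $|u|+|v|\le k$, and every such sequence is played by some $k$-state automaton.

The *size* of $x$ is the least possible $|u|+|v|$. Its *frequency* is the fraction of $T$'s in $v$. Let $X_k$ be the set of sequences of size at most $k$, and let $Y_k\subseteq X_k$ consist of those with infinitely many $T$'s. In a sequence from $Y_k$, any $k$ consecutive letters include a $T$.

**Theorem 2.1 (Fine and Wilf [FiW])** *Two periodic sequences with periods $p$ and $p'$ that agree on $p+p'-\gcd(p,p')$ consecutive terms are identical.* □

It follows that two different members of $X_k$ differ within their first $2k-1$ letters.

Fix a strategy for P1. For a finite word $w$, let $q(w)$ be the probability that $\tau=|w|+1$ when P2's sequence begins with $w$. Put
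$$S(w)=\sum_{z\text{ a proper prefix of }w}q(z),\qquad L(w)=\sum_{zH\text{ a prefix of }w}q(z).$$
These are the probabilities that P1 stops, and that he is tricked, during $w$. Conversely, any $q$ with $0\le q(w)\le1-S(w)$ defines a strategy: after $w$, play $t$ with probability $q(w)/(1-S(w))$. The strategy is *polynomial-time* if this probability is a rational number computable in time polynomial in $|w|$.

Fix $0<\epsilon<1$. A strategy is *$\epsilon$-safe* if, against every automaton, it is tricked with probability at most $\epsilon$ and almost surely earns 1 otherwise. Since $wH^\omega$ is played by an automaton, this is equivalent to the following two conditions:

1. $L(w)\le\epsilon$ for every finite word $w$.
2. $\tau<\infty$ almost surely against every $x\in\bigcup_kY_k$.

Write $\ell(k)=k\ln\ln k$. A *profile* is a nondecreasing function $g:(0,\infty)\to[0,1]$ that equals 1 for all large arguments. We use $g(\lambda)$ as a bound on $\Pr[\tau>\ell(k)/\lambda]$. The *risk* of a profile is
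$$R(g)=\int_0^\infty(1-g(\lambda))\,e^{-\lambda}\,d\lambda .$$

A set $K$ of positive integers has *logarithmic density zero* if $\sum_{k\in K,\,k\le n}1/k=o(\ln n)$. Otherwise we call $K$ *thick*. A statement holds for *almost all* $k$ if its exceptions have logarithmic density zero. Constants in asymptotic notation may depend on all parameters other than $k$ and $x$.

## 3 Results

The first two theorems show that an $\epsilon$-safe king can meet the profile $g$ exactly when $R(g)<\epsilon$. We then derive the optimal mean wait and the optimal deadline. The last two results treat the weaker goal of expected payoff $1-\epsilon$.

**Theorem 3.1** *Let $g$ be a profile and $K$ a thick set. Suppose a strategy is tricked with probability at most $\epsilon$ by every automaton, and for every $\lambda>0$,*
$$\limsup_{k\in K,\ k\to\infty}\ \max_{x\in Y_k}\ \Pr\nolimits_x[\tau>\ell(k)/\lambda]\le g(\lambda).\tag{1}$$
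*Then $R(g)<\epsilon$.*

**Proof:** The prince will imitate larger and larger automata, abandoning each imitation at random. First we check that $K$ offers enough sizes to imitate.

**Claim 3.2** *There are $16\le k_1<k_2<\cdots$ in $K$ such that $k_{i+1}\ge k_i\ln k_i$ and $\sum_i(\ln k_i)^{-\beta}=\infty$ for every $0<\beta<1$.*

**Proof:** Choose each $k_i$ as small as possible. The intervals $[k_i,k_i\ln k_i)$ then cover all but finitely many members of $K$. The reciprocals of the integers in the $i$th interval sum to at most $1+\ln\ln k_i$.

Since $K$ is thick, there are a $\delta>0$ and infinitely many $n$ for which at least $\delta\ln n/\ln\ln n$ of the $k_i$ are at most $n$. These terms contribute at least $\delta(\ln n)^{1-\beta}/\ln\ln n$ to the series, and this is unbounded. □ Claim 3.2

The next lemma forces P1 to spend stopping probability while losing a fixed share of what he spends.

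**Lemma 3.3** *Let $0<\mu<\lambda$ and $\eta>0$. Every word $w$ has a random finite extension $W$ such that*

*(a) $S(W)\ge1-g(\lambda)-\eta$ almost surely, and*

*(b) $E[L(W)-L(w)]\ge(1-e^{-\mu})\,E[S(W)-S(w)]$.*

**Proof:** Choose $\nu$ with $\mu<\nu<\lambda$, and let $m_i=\lceil(\ln\ln k_i)/\nu\rceil$. Starting from $w$, we make attempts numbered $i_0,i_0+1,\ldots$, where $i_0$ is large.

Suppose attempt $i$ starts with the word $u$, and let $p=k_i-|u|$. Append independent blocks, each equal to $H^{p-1}T$ with probability $e^{-\mu}$ and to $H^p$ otherwise. At the first block $H^p$ the attempt fails and the next one begins. After $m_i$ blocks $H^{p-1}T$ the attempt succeeds, and the current word is $W$.

At the end of attempt $i$ the word has length at most $m_ik_i=o(k_{i+1})$. Hence, if $i_0$ is large enough, every attempt starts with $|u|\le(1-\nu/\lambda)k_i$. This gives $p>0$ and
$$m_ip\ge\ell(k_i)/\lambda .$$
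We also take $i_0$ so large that the maximum in (1) is at most $g(\lambda)+\eta$ for all $k_i$ with $i\ge i_0$.

If attempt $i$ is reached, it succeeds with probability
$$e^{-\mu m_i}\ge e^{-\mu}(\ln k_i)^{-\mu/\nu}.$$
By Claim 3.2 these numbers have infinite sum, so almost surely some attempt succeeds. Then $W$ is a prefix of $x=u(H^{p-1}T)^\omega\in Y_{k_i}$, and $|W|\ge\ell(k_i)/\lambda$. Thus $1-S(W)=\Pr_x[\tau>|W|]\le g(\lambda)+\eta$, which is (a).

Whenever the process appends a letter, that letter is $H$ with conditional probability at least $1-e^{-\mu}$. So for each word $z$ beginning with $w$,
$$\Pr[zH\text{ is a prefix of }W]\ge(1-e^{-\mu})\Pr[z\text{ is a proper prefix of }W].$$
Multiplying by $q(z)$ and summing over $z$ gives (b). □ Lemma 3.3

If $q$ is identically zero, then (1) forces $g=1$, and $R(g)=0<\epsilon$. Otherwise let $u$ be a shortest word with $q(u)>0$, and put $W_0=uH$. Then $L(W_0)=S(W_0)=s_0$, where $s_0=q(u)>0$.

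Fix $N\ge3$. For $j=1,\ldots,N-2$, extend $W_{j-1}$ to $W_j$ by Lemma 3.3, using
$$\lambda=\ln\frac Nj,\qquad \mu=\ln\frac N{j+1},\qquad\eta=\frac1N.$$
Let $s_j=E[S(W_j)]$ and $f=\max(1-g,\,s_0)$. Since $S$ never decreases along a word, (a) gives $s_j\ge f(\ln(N/j))-1/N$. Since $L\le\epsilon$ on every word, (b) gives
$$\epsilon\ \ge\ s_0+\sum_{j=1}^{N-2}\Big(1-\frac{j+1}N\Big)(s_j-s_{j-1})\ =\ \frac{2s_0}N+\frac1N\sum_{j=1}^{N-2}s_j .$$
The function $f$ is bounded and monotone, so letting $N\to\infty$ yields
$$\epsilon\ge\int_0^1f(\ln(1/y))\,dy=\int_0^\infty f(\lambda)e^{-\lambda}\,d\lambda .$$
Finally, $f\ge1-g$ everywhere, and $f=s_0>0=1-g$ for large $\lambda$. So the last integral exceeds $R(g)$. □ Theorem 3.1

This is the only obstacle the king faces.

**Theorem 3.4** *Let $g$ be a profile with $R(g)<\epsilon$. There is a polynomial-time $\epsilon$-safe strategy such that for every $\lambda>0$, all sufficiently large $k$ and all $x\in Y_k$,*
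$$\Pr\nolimits_x[\tau>\ell(k)/\lambda]\le g(\lambda).$$
*Against $x\in X_k\setminus Y_k$ it never plays $t$ after round $2k$.*

**Proof:** Choose $N$ with $R(g)+4/N\le\epsilon$, and let $\gamma=1/N^2$. For $j=1,\ldots,N$, let
$$\lambda_j=\inf\{\lambda>0: g(\lambda)\ge j/N\},$$
and choose a rational $\rho_j>e^{\lambda_j}$ with $1/\rho_j\ge e^{-\lambda_j}-1/N$. For $i\ge1$, let
$$a_i=\frac{\gamma}{2i\lceil\log_2(i+1)\rceil^2}.$$
Grouping the indices $i$ by binary length shows that $\sum_ia_i\le\frac\gamma2\sum_{b\ge1}b^{-2}<\gamma$.

The strategy appears in Figure 1. The variable $y$ is the probability that the game was still running when the current guess was made, and $F$ is the part of that probability spent since. Thus $q=F'-F$ in each round where the guess predicts $T$. While the game lasts, all the variables depend only on P2's moves.

```
10: PLAY h UNTIL the number of completed rounds is 2^i for some i ≥ 1.
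    (This may already be so.)
20: GUESS a sequence of least size that begins with P2's moves w so far.
    LET y := 1 − S(w), j := ⌈Ny⌉, F := 0.
30: IF the guess predicts H, THEN PLAY h.
    ELSE
        CASE 1. F = 0.      LET F' := min(y, a_i).
        CASE 2. 0 < F < γ.  LET F' := min(y, γ, ρ_j F).
        CASE 3. F ≥ γ.      LET F' := min(y, F + γ²).
        PLAY t with probability (F' − F)/(y − F), and h otherwise.
        LET F := F'.
40: IF P2's move agreed with the guess, THEN GOTO 30. ELSE GOTO 10.
```

*Figure 1: An $\epsilon$-safe strategy that meets the profile $g$.*

When $F'=y$ the game ends with certainty, so no division by zero occurs. The guess can be found by trying all pairs $(|u|,|v|)$ with sum at most $|w|$. All numbers involved have polynomial length, so the strategy is polynomial-time.

**Lemma 3.5** *For every word $w$, $L(w)\le\epsilon$.*

**Proof:** A guess can add to $L(w)$ only in the round that refutes it. If that round has a predicted $T$, the guess adds $F'-F$. The intervals $(y-F',y]$ belonging to these rounds are disjoint subsets of $(0,1]$. We sort the rounds by the case used in step 30.

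1. Each $i$ is used for at most one guess, so Case 1 adds at most $\sum_i a_i\le\gamma$ in total.
2. In Case 2 we have $F'-F\le(1-1/\rho_j)F'$ and $F'\le\gamma$. For a given $j$, the intervals lie in $(\frac{j-1}N-\gamma,\frac jN]$. So these rounds add at most $(1-1/\rho_j)(1/N+\gamma)$ in total.
3. In Case 3 we have $F'-F\le\gamma^2\le\gamma F'$, so the total is at most $\gamma$.

Therefore
$$L(w)\le(N+2)\gamma+\frac1N\sum_{j=1}^N\Big(1-\frac1{\rho_j}\Big)\le\frac3N+\frac1N\sum_{j=1}^N(1-e^{-\lambda_j}).$$
If $\lambda<\lambda_j$ then $j>Ng(\lambda)$, which holds for at most $N(1-g(\lambda))+1$ values of $j$. Hence
$$\frac1N\sum_{j=1}^N(1-e^{-\lambda_j})=\int_0^\infty\frac{\#\{j:\lambda<\lambda_j\}}{N}\,e^{-\lambda}\,d\lambda\le R(g)+\frac1N .$$
So $L(w)\le R(g)+4/N\le\epsilon$. □ Lemma 3.5

**Lemma 3.6** *Against $x\in X_k\setminus Y_k$, P1 never plays $t$ after round $2k$. Against $x\in Y_k$, the time $\tau$ is bounded, and there is a $j$ such that $\Pr_x[\tau>4k]\le j/N$ and, with probability 1,*
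$$\tau\le(1+o(1))\,\frac{\ell(k)}{\ln\rho_j}.$$
*The $o(1)$ is uniform in $x$.*

**Proof:** Against $x\in X_k$ every guess lies in $X_k$. By Theorem 2.1, a wrong guess is refuted by round $2k-1$. If $x\notin Y_k$, the correct guess predicts no $T$ after round $k$. This proves the first statement.

Let $x\in Y_k$. If the game ends with certainty under a wrong guess, then $\tau<2k$ and any $j$ will do. Otherwise the correct guess is made after some round $2^i\le4k$. Take $y$ and $j$ from that guess. Then $\Pr_x[\tau>4k]\le y\le j/N$.

The number of further $T$'s needed to reach $F=y$ is at most
$$1+\left\lceil\frac{\ln(\gamma/a_i)}{\ln\rho_j}\right\rceil+N^4,$$
where the three terms count the three cases. Since $i\le\log_2(4k)$, we have $\ln(\gamma/a_i)\le(1+o(1))\ln\ln k$. Each $T$ takes at most $k$ rounds to arrive, and the bound follows. □ Lemma 3.6

The two lemmas show that the strategy is $\epsilon$-safe. Now fix $\lambda$, let $k$ be large, and take $x\in Y_k$ and $j$ as in Lemma 3.6. If $\ln\rho_j>\lambda$, then $\tau\le\ell(k)/\lambda$ with probability 1. Otherwise $\lambda\ge\ln\rho_j>\lambda_j$, and
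$$\Pr\nolimits_x[\tau>\ell(k)/\lambda]\le\Pr\nolimits_x[\tau>4k]\le j/N\le g(\lambda).$$
There are only $N$ values of $j$, so one threshold on $k$ serves for all $x$. □ Theorem 3.4

For an $\epsilon$-safe strategy, let $\mathrm{Mean}(k)=\max_{x\in Y_k}E_x[\tau]$. Let $\mathrm{Max}(k)$ be the least $n\le\infty$ such that $\tau\le n$ almost surely against every $x\in Y_k$. Define $C(\epsilon)$ and $D(\epsilon)$ by
$$C(1-e^{-1/C})=1-\epsilon,\qquad e^{-1/D}=1-\epsilon .$$
Both left sides increase strictly from 0 to 1 on $(0,\infty)$, so the positive solutions are unique. As $\epsilon\to0$, we have $C(\epsilon)\sim1/(2\epsilon)$ and $D(\epsilon)\sim1/\epsilon$.

**Corollary 3.7** *Every $\epsilon$-safe strategy satisfies, for almost all $k$,*
$$\mathrm{Mean}(k)>C(\epsilon)\,k\ln\ln k\qquad\text{and}\qquad\mathrm{Max}(k)>D(\epsilon)\,k\ln\ln k .$$
*For each $c>C(\epsilon)$, some polynomial-time $\epsilon$-safe strategy has $\mathrm{Mean}(k)\le c\,k\ln\ln k$ for all large $k$. The same holds for $\mathrm{Max}$ with each $c>D(\epsilon)$.*

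**Proof:** For the deadline, let $g(\lambda)$ be 0 for $\lambda\le1/c$ and 1 otherwise. Then $R(g)=1-e^{-1/c}$. If $c>D(\epsilon)$, apply Theorem 3.4 with $\lambda=1/c$. If $c=D(\epsilon)$, then $R(g)=\epsilon$. Condition (1) holds along $\{k:\mathrm{Max}(k)\le c\,\ell(k)\}$, so by Theorem 3.1 this set is not thick.

For the mean, let $g(\lambda)=\min(1,c\lambda)$. Then $R(g)=1-c(1-e^{-1/c})$. By Markov's inequality, (1) holds along $\{k:\mathrm{Mean}(k)\le c\,\ell(k)\}$. So this set is not thick when $c=C(\epsilon)$.

When $c>C(\epsilon)$, use the strategy of Theorem 3.4. Here $\lambda_j=j/(cN)$, and Lemma 3.6 gives
$$E_x[\tau]\le4k+(1+o(1))\,\frac{j/N}{\ln\rho_j}\,\ell(k).$$
Each of the $N$ ratios $(j/N)/\ln\rho_j$ is strictly less than $c$, which proves the upper bound. □

**Remark:** The exceptional values of $k$ cannot be eliminated. Let $n_b=2^{b^2}$ for $b\ge1$. In Figure 1 use $a_i=\gamma\,2^{i-n_b-b-3}$, where $b$ is least with $i\le n_b+2$. These numbers still sum to at most $\gamma$, so the strategy stays $\epsilon$-safe. A guess made after round $2^i$ has size at most $2^i$. For $k=2^{n_b}$ and $x\in Y_k$, the proof of Lemma 3.6 therefore gives
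$$\tau=O\big(2^i(n_b-i+b+3)\big)=O(kb)=O\big(k\sqrt{\ln\ln k}\big).$$

The princes in Theorem 3.1 bring stones very rarely. A king who cares only about his expected payoff can leave them alone, and then the iterated logarithm disappears.

**Corollary 3.8** *Some polynomial-time strategy has expected payoff at least $1-\epsilon$ against every automaton and never plays $t$ after round $5k+O(\ln\ln k)$ against a $k$-state automaton. Every strategy with this payoff guarantee has $E_x[\tau\mid\tau<\infty]\ge(1-\epsilon)k$ for some $x\in X_k$.*

**Proof:** Take the strategy of Theorem 3.4 for $\epsilon/2$ and $g=1$. Change it to play $h$ throughout any guess of frequency at most $\epsilon/2$. The proof of Lemma 3.5 is unaffected.

If $x$ has frequency at most $\epsilon/2$, then P1 never plays $t$ after round $2k$, and his expected payoff is at least $(1-\epsilon/2)^2\ge1-\epsilon$. Otherwise he stops with certainty once $J=O(\ln\ln k)$ $T$'s have appeared after round $4k$. These take at most $k+2J/\epsilon$ rounds, and his expected payoff is at least $1-\epsilon/2$.

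For the lower bound take $x=H^{k-1}T^\omega$. Here the expected payoff is $\Pr_x[k\le\tau<\infty]$, so this probability is at least $1-\epsilon$. □

We can also locate the moment at which the payoff $1-\epsilon$ is secured. Let $\sigma^{(n)}$ be the strategy that follows $\sigma$ for $n$ rounds and then plays $h$ forever, with $\sigma^{(\infty)}=\sigma$.

**Theorem 3.9** *Let $0<\epsilon<1/2$ and $B=2-\frac\epsilon{1-\epsilon}$.*

1. *If $0<c<B$ and $k$ is large, then for every $\sigma$, even one chosen knowing $k$, the strategy $\sigma^{(\lfloor ck\rfloor)}$ has expected payoff less than $1-\epsilon$ against some $x\in X_k$.*
2. *If $c>B$, there is a single polynomial-time $\sigma$ such that for all large $k$ and all $\lfloor ck\rfloor\le n\le\infty$, the strategy $\sigma^{(n)}$ has expected payoff at least $1-\epsilon$ against every $x\in X_k$.*

**Proof:** For part 1, choose $d$ with $\epsilon<d<1/2$ and $c<2-\frac d{1-d}$. Let $b=\lceil dk/(1-d)\rceil$. Let $\xi$ consist of $b$ independent letters, each equal to $T$ with probability $1-d$, and put $x=(H^{k-b}\xi)^\omega$.

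For large $k$, the first $\lfloor ck\rfloor$ letters lie within the prefix $H^{k-b}\xi H^{k-b}$. Each is $T$ with conditional probability at most $1-d$. So if P1 stops with probability $s$, stopping contributes at most $(1-d)s$ to his expected payoff.

The frequency of $x$ differs from $d$ by $o(1)$ in expected absolute value. So never stopping contributes at most $(1-d)(1-s)+o(1)$. The total is at most $1-d+o(1)<1-\epsilon$, and some value of $\xi$ proves part 1.

For part 2, choose rationals $0<d<\theta<\epsilon$ with $c>2-\frac d{1-d}$, and a rational $0<\delta\le\epsilon-\theta$. For a rational $0<\eta<1$, put
$$\alpha=\ln(1+\eta\theta),\qquad\beta=-\ln(1-\eta(1-\theta)).$$
As $\eta\to0$ we have $\beta/(\alpha+\beta)\to1-\theta$. Fix $\eta$ so that $\beta/(\alpha+\beta)\le1-d$.

P1 keeps an imaginary account for each pair of integers $(a,p)$ with $0\le p\le a$. Its initial capital is $\delta/((a+1)^2(a+2))$, so the total capital is $\delta$. In round $m>a$, account $(a,p)$ stakes an $\eta$ fraction of its capital if $p=0$ or $x_{m-p}=T$. It gains $\theta$ times its stake if P2 plays $T$, and loses $1-\theta$ times its stake otherwise.

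P1 sets $q$ equal to the total stake. If this would exceed $1-S$, he first scales the stakes down to total $1-S$. Only $O(m^2)$ accounts bet in round $m$, and the numbers have polynomial length, so the strategy is polynomial-time.

The total capital at any time is
$$\delta+\theta(S-L)-(1-\theta)L=\delta+\theta S-L.$$
No account is ever negative. Hence $L\le\delta+\theta S$, and every account holds less than 1.

Let $x\in X_k$ have frequency $\phi$. With $S$ and $L$ evaluated after $n$ rounds, or as limits if $n=\infty$, the expected payoff of $\sigma^{(n)}$ is
$$S-L+(1-S)(1-\phi)\ \ge\ (1-\theta)S+(1-\phi)(1-S)-\delta .$$
This is at least $1-\epsilon$ if $\phi\le d$ or $S=1$. It remains to rule out, for large $k$, that $\phi>d$ and $S<1$ after round $M=\lfloor ck\rfloor$. In that case no scaling has occurred through round $M$, and the accounts give two bounds.

First, consider rounds $a+1,\ldots,a+s$ with $a+s\le M$, and suppose $r$ of them are $T$. Over these rounds account $(a,0)$ is multiplied by $e^{\alpha r-\beta(s-r)}$. It starts at $\Omega(k^{-3})$ and stays below 1, so
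$$r\le(1-d)s+O(\ln k).\tag{2}$$

Second, write $x=uv^\omega$ with $|u|+|v|\le k$, and let $p=|v|$. Account $(k,p)$ bets on exactly the $T$'s after round $k$ and never loses. So rounds $k+1,\ldots,M$ contain only $O(\ln k)$ $T$'s.

Since $c>1$, we have $M-k=\Omega(k)$. If $p\le M-k$, complete cycles cover at least half of these rounds. They then contain at least $d(M-k)/2$ $T$'s, a contradiction.

If $p>M-k$, then rounds $M-p+1,\ldots,M$ form one complete cycle. Applying (2) to its part through round $k$ gives
$$dp\le(1-d)\big(p-(M-k)\big)+O(\ln k).$$
Since $p\le k$ and $d<1/2$, this implies $(1-d)(M-k)\le(1-2d)k+O(\ln k)$. Thus $c\le2-\frac d{1-d}+o(1)$, contrary to the choice of $d$. □ Theorem 3.9

## 4 Conclusion and Open Questions

For fixed $\epsilon$, the polynomial wait of Fortnow and Kimmel can be reduced to order $k\ln\ln k$ while keeping their strategy's full guarantee. For almost all $k$ it can be reduced no further. If only the expected payoff matters, the wait is linear.

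Theorem 3.9 finds when the payoff $1-\epsilon$ is secured, but its strategy may go on to play $t$ later. We do not know the best constant in Corollary 3.8, where late moves count. We have also kept $\epsilon$ fixed, and tight bounds for $\epsilon$ shrinking with $k$ remain open. Finally, it would be interesting to know which other absorbing games have an integral test of this kind, and whether other growth rates occur.
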